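# Buying Time: Minimax Regret of Latency-Tiered Routing at Every Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In latency-tiered routing, each of $T$ requests goes to one of $K$ services. It is answered either at once for a premium, or for free after a random delay that discounts its value. Under a hard premium budget, the known regret bound is $\widetilde O(\sqrt{KT}+K\Psi)$, where $\Psi$ sums the discount kernel. We prove the bound $\widetilde O(\sqrt{KT}+\min\{\Psi,\Gamma_K\})$, where $\Gamma_K$ is an explicit function of the budget, prices and kernel. For kernels that decrease from one to zero, a lower bound matches it up to logarithms at every budget, provided that the price ratio is bounded, or $K$ is bounded, or the kernel is log-convex. With equal prices and exponential discounting, the cost of delay falls exponentially in the budget. With a deadline, the minimax regret passes through the orders $T,T^{2/3},T^{4/7},\dots$. We also determine the rate for policies that pace their spending uniformly, and show that it can be polynomially worse.

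## 1 Introduction

A platform that routes requests among language models can pay for priority service or accept a slower and less valuable answer. *The Price of Waiting* (Anonymous, 2027), cited below as PoW, models this as a budgeted bandit problem in which one delay both postpones feedback and discounts the reward. Its main theorem (Theorem 4) gives regret $O(\sqrt{KT\log T}+K\Psi\log T)$ for the algorithm `EQF-LADA`. Its lower bound on the cost of delay applies only at budget zero, and it leaves minimax optimality open.

The difficulty is that a premium request has two uses. It improves one answer, and it lets one round pass while earlier delayed requests mature. A learner can therefore submit a few delayed requests, spend its budget while it waits, and submit the rest when it knows more. Unequal prices limit this strategy, because the right premium service to buy depends on the delayed values that are still unknown.

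We split the budgeted problem into two streams whose spending rates depend only on the prices and the budget. One stream pauses for feedback, and the other fills the pauses. Our contributions are as follows.

1. We give a policy that never exceeds the budget and has regret $O(\sqrt{KT\log T}+\min\{\Psi,\Gamma_K\log^{5/2}T\})$, under the assumptions of PoW (Theorem 4). The first branch removes a factor $K\log T$ from the earlier delay term. The second can be polynomially smaller still, even for two services.
2. We prove a lower bound at every budget (Theorem 5). It determines the minimax regret up to logarithms for general kernels when the price ratio or $K$ is bounded. For exponential, hyperbolic and power-law kernels it does so for all prices and all $K$ (Corollary 1).
3. We determine, up to logarithms, the minimax regret of uniformly paced policies, a class that contains `EQF-LADA`. No such policy can attain the general rate (Section 6).

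**Related Work.** *Delayed feedback.* Lancewicki et al. (2021) showed that elimination avoids the factor $K$ that UCB pays for delay, and our $\Psi$ branch follows this principle. Manegueu et al. (2020) bound the bias caused by late rewards. Schlisselberg et al. (2024) and Han (2026) refine the delay terms for payoff-dependent delays. These models have no budget. Estimating each range of delays from samples old enough to reveal it appears in conversion prediction (Badanidiyuru et al., 2021).

*Budget-constrained learning.* We take the model, the pending-value envelope and the two-point frontier from PoW. Our rounding rule is a form of its local credit rule. Exploring an action through the surviving mixture that uses it most is the balanced exploration of Badanidiyuru et al. (2018). Uniform pacing is the anytime constraint of Elumar et al. (2025). Guha et al. (2010) give approximation algorithms for Bayesian budgeted allocation with delays.

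*Batched bandits.* The exponents $1/(2-2^{1-L})$ are those of $L$-batch bandits (Perchet et al., 2016; Gao et al., 2019). They also arise under switching budgets (Simchi-Levi & Xu, 2023). Our lower bound adapts the threshold-crossing events of Gao et al. Here no batch limit is imposed: the budget, prices and kernel determine how many batches are affordable and how much is at stake in each.

## 2 Problem Formulation

Let $2\le K\le T$. In round $t$, the learner selects $A_t\in[K]\times\{\texttt{Imm},\texttt{Del}\}$.

**Assumption 1 (Outcomes).** A request to arm $i$, in either mode, draws $(R,D)\in[0,1]\times[0,\infty]$ from an unknown law $\mathsf P_i$, independently of the past. The two coordinates may be dependent.

**Values and feedback.** A known nonincreasing kernel $g:[0,\infty]\to[0,1]$ discounts delayed answers, with $g(\infty)=\lim_{d\to\infty}g(d)$.

- The action $a=(i,\texttt{Imm})$ has known cost $C_a=c_i>0$ and value $V_a=\mu_i=\mathbb E[R]$. It reveals $R$ before the next decision.
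- The action $a=(i,\texttt{Del})$ has cost $C_a=0$ and value $V_a=q_i=\mathbb E[Y]\le\mu_i$, where $Y=Rg(D)$. If it is taken in round $s$, then $(R,D)$ is visible at decision $t$ exactly when $\lceil D\rceil<t-s$.

For integers $h\ge1$, put $u_h=\sup_{d>h-1}g(d)$. Then $\lceil D\rceil\ge h$ implies $Y\le u_h$. The bounds in PoW use
$$\Psi=\sum_{h=1}^Tu_h,\qquad \Phi=\max_{h\le T}hu_h .$$
Since $u_h\le\Phi/h$, we have $\Psi\le(1+\log T)\Phi$.

**Budget.** Rescale money so that $\max_ic_i=1$. We may then assume that the budget satisfies $0\le B\le T$. Write $b=B/T$ and $\nu=1-b$. The *saving* of action $a$ is $\kappa_a=1-C_a$, and $S_t=\sum_{s\le t}\kappa_{A_s}$.

A policy is *feasible* if it always spends at most $B$, that is, $S_T\ge\nu T$. It is *paced* if $S_t\ge\nu t$ for every $t$. `EQF-LADA` is paced (PoW, Lemma 10).

**Objective.** Let $\mathrm{OPT}$ be the largest expected total value of a feasible policy that knows the laws. The regret is
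$$\mathrm{Reg}=\mathrm{OPT}-\mathbb E\sum_{t=1}^TV_{A_t}.$$
For fixed $K,T,B,g$ and prices, $\mathcal R^*$ is the infimum over feasible policies of the supremum of $\mathrm{Reg}$ over laws. Restricting to paced policies defines $\mathcal R^*_{\rm paced}$. The symbols $\lesssim,\gtrsim$ hide universal constants, and $\widetilde\Theta$ also hides powers of $\Lambda=\log(8KT^3)$.

## 3 Structural Properties of the Budgeted Oracle

For a distribution $x$ on actions, write $V(x)$ and $\kappa(x)$ for its mean value and saving. For $\sigma\in[0,1]$, let
$$G(\sigma)=\max\{V(x):\kappa(x)\ge\sigma\}.$$
Let $\Pi_\sigma$ consist of the following $O(K^2)$ mixtures:

- point masses on immediate actions with saving at least $\sigma$;
- point masses on actions with saving exactly $\sigma$;
- for each pair with $\kappa_a<\sigma<\kappa_{a'}$, the mixture of $a$ and $a'$ with saving $\sigma$.

To *execute* a two-point mixture $x$, send its $r$-th request to the cheaper action $a'$ if $\lceil rx_{a'}\rceil>\lceil(r-1)x_{a'}\rceil$, and to the other action otherwise. A point mass is executed by repetition.

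The savings $0$ and $1$ both occur, so we can define
$$\alpha=\max\{\kappa_a:\kappa_a\le\nu\},\qquad\beta=\min\{\kappa_a:\kappa_a\ge\nu\}.$$
Put $T_2=\lceil T(\nu-\alpha)/(\beta-\alpha)\rceil$ if $\alpha<\beta$, and $T_2=0$ otherwise. Put $T_1=T-T_2$.

**Theorem 1 (Two-Rate Decomposition).**

1. *$G(\sigma)$ is attained in $\Pi_\sigma$. Each $x\in\Pi_\sigma$ uses at most one delayed action, with weight at most $\sigma$.*
2. *The first $r$ requests in an execution of $x\in\Pi_\sigma$ save at least $r\sigma$, have total value at least $rV(x)-1$, and use each action $a$ at least $\lfloor rx_a\rfloor$ times.*
3. *Every feasible sequence satisfies $\sum_tV_{A_t}\le TG(\nu)$, and $\mathrm{OPT}\ge TG(\nu)-1$.*
4. *$\alpha T_1+\beta T_2\ge\nu T$ and $T_1G(\alpha)+T_2G(\beta)\ge TG(\nu)-1$.*

Appendix A contains the proof. Part 3 is also in Theorem 1 of PoW. Part 4 lets the learner run $T_1$ rounds at saving rate $\alpha$ and $T_2$ rounds at rate $\beta$, in any order.

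A fractional plan that uses rate $\alpha$ first has saved, by time $s$,
$$f(s)=\max\{\alpha s,\ \nu T-\beta(T-s)\},\qquad0\le s\le T.\tag{1}$$
Set $f(s)=\nu T$ for $s>T$. This function is nondecreasing and $1$-Lipschitz. With equal prices, $f(s)=(s-B)_+$ on $[0,T]$.

## 4 Algorithm Design

### 4.1 Maturity-Window Elimination

A *stream* of rate $\sigma$ owns a set of rounds fixed in advance and uses only its own data. Its requests form epochs $e=1,2,\dots$ of $n_e=2K\cdot2^e$ requests each, with the last epoch possibly cut short.

For $\ell\le e-2$, let $H_{\ell,e}$ be the first round of epoch $e$ minus the last round of epoch $\ell$. These ages are deterministic, decrease in $\ell$, and exceed $n_{e-1}$. For $e\ge3$, define the width
$$w_e=4\sqrt{\Lambda2^{-e}}+\min_{1\le m\le e-2}\Big\{\sigma u_{H_{m,e}}+\sum_{\ell=m+1}^{e-2}u_{H_{\ell,e}}\sqrt{\Lambda\sigma2^{1-\ell}}\Big\},\tag{2}$$
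and let $m_e$ attain the minimum.

Each earlier epoch estimates one window of delays. Put $\mathcal W_{e-2}=[0,H_{e-2,e})$, and $\mathcal W_\ell=[H_{\ell+1,e},H_{\ell,e})$ for $\ell<e-2$. Let $\operatorname{avg}_{\ell,a}$ denote the average over requests to action $a$ in epoch $\ell$, with an empty average equal to zero. At the start of epoch $e$, set
$$\widehat V_a=\begin{cases}\operatorname{avg}_{e-2,a}[R],&a\text{ immediate},\\[2pt]\sum_{\ell=m_e}^{e-2}\operatorname{avg}_{\ell,a}\big[Y\mathbf 1\{\lceil D\rceil\in\mathcal W_\ell\}\big],&a\text{ delayed}.\end{cases}\tag{3}$$
These quantities are observable. A pending request from epoch $\ell$ has $\lceil D\rceil\ge H_{\ell,e}$, so its contribution is exactly zero.

**Algorithm 1 (Stream of rate $\sigma$).** Set $\Pi^1=\Pi^2=\Pi_\sigma$, and break ties in a fixed order. In epoch $e$:

1. If $e\ge3$, compute (3) and keep
$$\Pi^e=\Big\{x\in\Pi^{e-1}:\widehat V(x)\ge\max_{x'\in\Pi^{e-1}}\widehat V(x')-2w_e\Big\}.$$
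2. For each of the $2K$ actions $a$ in turn, choose $x\in\Pi^e$ maximizing $x_a$, and execute it for a block of $2^e$ requests.

### 4.2 Two-Stream Routing

The *gated* stream has rate $\beta$ and makes $T_2$ requests. Each of its epochs occupies consecutive rounds, but it may pause between epochs. Let $I_e$ be the total number of rounds it skips before epoch $e$. Its ages are
$$H_{\ell,e}=1+I_e-I_\ell+\sum_{\ell<r<e}n_r .\tag{4}$$

Fix a threshold $\lambda>0$, and put $\omega_\ell=\min\{\beta,\sqrt{\beta2^{1-\ell}}\}$. Set $I_1=I_2=0$. For each further epoch that the stream needs, let $I_e$ be the least integer in $[I_{e-1},T_1]$ such that
$$n_e\,\omega_\ell\,u_{H_{\ell,e}}\le\lambda\qquad\text{for all }\ell\le e-2.\tag{5}$$
Call $\lambda$ *admissible* if all these integers exist. The stream then finishes by round $T_1+T_2=T$.

**Algorithm 2 (Two-stream routing).**

1. Find the least admissible $\lambda\in\{1,2,4,\dots\}$, and reserve the resulting $T_2$ rounds.
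2. Run Algorithm 1 at rate $\beta$ on the reserved rounds.
3. Run a second copy, the *filler* stream, at rate $\alpha$ on the other $T_1$ rounds.

The calendar is computed before any request is made. Given $u_1,\dots,u_T$, the algorithm takes time polynomial in $K$ and $T$.

## 5 Theoretical Analysis

**Confidence.** The widths (2) are valid for arbitrary joint laws of reward and delay.

**Theorem 2 (Maturity-Window Confidence).** *With probability at least $1-1/T$, in each stream and every epoch $e\ge3$, all $x\in\Pi^e$ satisfy $V(x)\ge G(\sigma)-4w_e$.*

The proof is in Appendix B.1.

**Waiting complexity.** Put $\rho_L=1/(2-2^{1-L})$. For $1\le k\le K$, define
$$\Gamma_k=\sup_{L\ge1}\ \sup_{h_0,\dots,h_{L-1}\ge1}\ k\Bigg[\frac{f(h_0+\dots+h_{L-1})}{k}\prod_{j=0}^{L-1}u_{h_j}^{\,2^{-j}}\Bigg]^{\rho_L},\tag{6}$$
where $L$ and the $h_j$ are integers. Each term describes $L$ successive waits, with $h_0$ the last in time. The terms with $L=1$ are $f(h)u_h$. Since $1/2<\rho_L\le1$, we have $\Gamma_K\le T$ and $\Gamma_1\le\Gamma_K\le\sqrt K\,\Gamma_1$.

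**Theorem 3 (Calendar Feasibility).** *Every positive $\lambda\ge4\Gamma_K$ is admissible.*

The proof is in Appendix B.2.

**Hard-budget regret.** Combining these results gives the main upper bound.

**Theorem 4 (Budget-Dependent Regret).** *For every kernel, price vector and budget, Algorithm 2 is feasible and satisfies*
$$\mathrm{Reg}\lesssim\sqrt{KT\Lambda}+\min\{\Psi,\ \Lambda^{5/2}\Gamma_K\}.$$
*Algorithm 1, run at rate $\nu$ on all rounds, is paced and satisfies $\mathrm{Reg}\lesssim\sqrt{KT\Lambda}+\nu\Psi$.*

The proof is in Appendix B.3.

**Lower bounds.** The same complexity limits every policy, including those that choose their spending adaptively.

**Theorem 5 (Lower Bound at Every Budget).** *Suppose $g(0)=1$ and $g(\infty)=0$. If at least $k\ge1$ arms have price at least $\theta\in(0,1]$, then*
$$\mathcal R^*\gtrsim\sqrt{KT}+\theta\,\Gamma_k .$$
*For every price vector, $\mathcal R^*_{\rm paced}\gtrsim\sqrt{KT}+\nu\Phi$.*

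**Corollary 1 (Minimax Rates).** *Suppose $g(0)=1$ and $g(\infty)=0$. At every budget:*

1. *If the price ratio $1/c_{\min}$ is bounded, or $K$ is bounded, then*
$$\mathcal R^*=\widetilde\Theta\big(\sqrt{KT}+\Gamma_K\big).$$
2. *If $u_h>0$ and $\log u_h$ is convex in $h$, then for all prices and all $K$,*
$$\mathcal R^*=\widetilde\Theta\Big(\sqrt{KT}+\max_{h\le T}f(h)u_h\Big).$$
3. *For all prices and all $K$, $\ \mathcal R^*_{\rm paced}=\widetilde\Theta(\sqrt{KT}+\nu\Phi)$.*

Both results are proved in Appendix C. Part 2 covers the exponential, hyperbolic and power-law kernels considered in PoW.

## 6 Examples

**Exponential discounting.** Let $g(d)=e^{-\gamma d}$ with $0<\gamma\le1$, and take equal prices and an integer budget. Maximizing $(h-B)_+e^{-\gamma(h-1)}$ over $h\le T$ gives
$$\mathcal R^*=\widetilde\Theta\big(\sqrt{KT}+e^{-\gamma B}\min\{1/\gamma,\ T-B\}\big).$$
For fixed $K$, take $\gamma=T^{-0.9}$ and $B=\lceil T^{0.9}\log T\rceil$. Algorithm 2 has regret $\widetilde O(\sqrt T)$. Every paced policy has worst-case regret $\Omega(T^{0.9})$.

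**Unequal prices.** If $0<B<Tc_{\min}$, then $f(s)=\max\{(1-c_{\min})s,\ s-B\}$ on $[0,T]$. The preceding rate gains the term $(1-c_{\min})\min\{1/\gamma,T\}$. Price dispersion thus creates a cost of delay that no budget in this range removes.

**Deadlines.** Let $g(d)=\mathbf 1\{d\le\tau\}$ for an integer $\tau\ge1$, with equal prices. Then
$$\Gamma_K=\sup_{L\ge1}K\Big[\frac{(\min\{T,L\tau\}-B)_+}{K}\Big]^{\rho_L}.$$
Fix $K$ and $L$, and take $B=T/2$ and $\tau=T/(2L-1)$. The minimax regret is $\widetilde\Theta(T^{\rho_L})$, which gives $T$, $T^{2/3}$ and $T^{4/7}$ for $L=1,2,3$. Every paced policy has linear worst-case regret in each case.

## 7 Conclusion

The premium budget reduces the cost of delayed feedback by letting the learner postpone uncertain decisions, and $\Gamma_K$ measures the cost that remains. Three gaps are left. We have not optimized the logarithms. The lower bound assumes $g(0)=1$ and $g(\infty)=0$. For kernels that are not log-convex, the bounds can differ by a further factor $\min\{1/c_{\min},\sqrt K\}$.

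## A Analysis for the Budgeted Oracle

*Proof of Theorem 1.* (1) The vertices of $\{x:\kappa(x)\ge\sigma\}$ are the feasible point masses and the two-point mixtures listed in $\Pi_\sigma$. The only ones missing from $\Pi_\sigma$ are point masses on some $(i,\texttt{Del})$ when $\sigma<1$. For such a vertex, move mass to $(i,\texttt{Imm})$ until the saving equals $\sigma$ or all mass has moved. The result lies in $\Pi_\sigma$, and its value is no smaller because $\mu_i\ge q_i$.

If $x\in\Pi_\sigma$ uses a delayed action $a$, then $x_a=x_a\kappa_a\le\kappa(x)=\sigma$. Its other action, if any, has saving below one and is therefore immediate.

(2) The claim is clear for point masses. Otherwise the two counts are $\lceil rx_{a'}\rceil$ and $\lfloor rx_a\rfloor$. Relative to $rx$, less than one request moves to the cheaper action. This cannot lower the saving and loses at most one unit of value.

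(3) The action frequencies of a feasible sequence have mean saving at least $\nu$, which gives the first claim. For the second, execute an optimal $x\in\Pi_\nu$ for $T$ rounds.

(4) The graph of $G$ is the upper boundary of the convex hull of the points $(\kappa_a,V_a)$ and $(0,V_a)$. None has first coordinate in $(\alpha,\beta)$, so $G$ is affine on $[\alpha,\beta]$. If $\alpha=\beta$, both equal $\nu$ and the claim is clear. Otherwise $T_2$ is the ceiling of the solution $t$ of $\alpha(T-t)+\beta t=\nu T$, for which $(T-t)G(\alpha)+tG(\beta)=TG(\nu)$. Rounding $t$ up cannot lower the saving and loses at most $G(\alpha)-G(\beta)\le1$ in value. ∎

## B Regret Analysis

### B.1 Proof of Theorem 2

The actions of epoch $\ell$ are determined when it begins, and the windows are deterministic. Condition on the past at that moment. An average in (3) from epoch $\ell$ is then a mean of a fixed number $N$ of i.i.d. variables in $[0,v]$. Here $v=1$ if $\ell=e-2$, and $v=u_{H_{\ell+1,e}}$ otherwise.

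If $N\ge1$, Hoeffding's inequality bounds its error by $v\sqrt{\Lambda/(2N)}$, except with probability $2e^{-\Lambda}$. Two streams form at most $4KT^2$ averages. All these bounds therefore hold with probability at least $1-1/T$. Work on this event.

Take $x\in\Pi^{e-1}\subseteq\Pi^\ell$. By the choice of blocks and Theorem 1(2), action $a$ has $N\ge\lfloor2^\ell x_a\rfloor$ samples in epoch $\ell$. If $2^\ell x_a\ge1$, then $N\ge2^{\ell-1}x_a$. Otherwise the error is at most $v$, and $x_a\le\sqrt{x_a2^{-\ell}}$. In both cases,
$$x_a\,|\text{error}|\le v\sqrt{\Lambda x_a2^{-\ell}}.$$

By Theorem 1(1), $|\widehat V(x)-V(x)|$ is at most the sum of the following contributions.

- Epoch $e-2$ contributes at most $2\sqrt{\Lambda2^{-e}}$ for each of at most two actions.
- Each epoch $m_e\le\ell<e-2$ contributes at most $u_{H_{\ell+1,e}}\sqrt{\Lambda\sigma2^{-\ell}}$.
- The omitted outcomes, which have $\lceil D\rceil\ge H_{m_e,e}$, contribute at most $\sigma u_{H_{m_e,e}}$.

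These sum to at most $w_e$. By induction, a maximizer of $V$ in $\Pi_\sigma$ is never eliminated. Every survivor has an estimate within $2w_e$ of that maximizer's estimate or above it, and hence has value at least $G(\sigma)-4w_e$. ∎

### B.2 Proof of Theorem 3

Suppose the construction first fails at epoch $e_0\ge3$. Then $T_2>0$, so $\alpha<\beta$. Set $I_{e_0}=T_1+1$.

Whenever $e\le e_0$ and $I_e>I_{e-1}$, the candidate $I_e-1$ violated (5). By (4), there is then an $\ell\le e-2$ with
$$n_e\omega_\ell u_h>\lambda,\qquad\text{where }\ h=I_e-I_\ell+\sum_{\ell<r<e}n_r\ \ge\ I_e-I_\ell+n_{e-1}.\tag{7}$$

**A chain of waits.** Apply (7) to $e_0$ to obtain $(\ell_0,h_0)$. If $I_{\ell_j}>0$, let $e_{j+1}\le\ell_j$ be the first epoch with $I_{e_{j+1}}=I_{\ell_j}$. Apply (7) to it to obtain $(\ell_{j+1},h_{j+1})$. The indices decrease, so the process ends with $I_{\ell_{L-1}}=0$ for some $L$. Telescoping gives
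$$\sum_jh_j\ge T_1+1+n_{e_0-1}.$$
The right side is at most $T$, because the stream needs epoch $e_0$. Also,
$$\beta(T_2-1)\le\beta T\frac{\nu-\alpha}{\beta-\alpha}\le\nu T .$$
Hence (1) gives
$$f\Big(\sum_jh_j\Big)\ge\nu T-\beta(T_2-1-n_{e_0-1})\ge\frac{\beta n_{e_0}}2.\tag{8}$$

**Multiplying along the chain.** Put $z_j=\beta n_{e_j}/K=\beta2^{e_j+1}$ for $j<L$, and $z_L=1$. Then $\omega_{\ell_j}/\beta\le2/\sqrt{z_{j+1}}$. This follows from $\ell_j\ge e_{j+1}$ when $j<L-1$, and from $\omega_{\ell_j}\le\beta$ when $j=L-1$. So (7) yields
$$\frac{\lambda}{2K}<\frac{z_j\,u_{h_j}}{\sqrt{z_{j+1}}}.$$
Raise the $j$-th inequality to the power $2^{-j}$ and multiply. The factors $z_1,\dots,z_{L-1}$ cancel, leaving
$$\Big(\frac\lambda{2K}\Big)^{1/\rho_L}<z_0\prod_ju_{h_j}^{\,2^{-j}}.$$
By (8), $z_0\le2f(\sum_jh_j)/K$. Since $\rho_L\le1$, we get $\lambda<4\Gamma_K$, a contradiction. ∎

### B.3 Proof of Theorem 4

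By Theorem 1(2), the first $r$ requests of a stream of rate $\sigma$ save at least $r\sigma$. A single stream of rate $\nu$ is therefore paced, and Algorithm 2 is feasible by Theorem 1(4).

Work on the event of Theorem 2. Its complement adds at most one to the regret. By Theorem 1(3)–(4), it suffices to bound each stream's shortfall $\sum_t(G(\sigma)-V_{A_t})$, summed over its own rounds.

Suppose a stream begins $J$ epochs. Then $J\le1+\log_2(T/K)$, and $n_{e-1}\le T$ for $2\le e\le J$. The first two epochs have at most $12K$ requests, and rounding loses at most one per block. So the shortfall is at most
$$12K+2KJ+4\sum_{e=3}^Jn_ew_e .$$
Write $n_ew_e=4\sqrt{2K\Lambda n_e}+U_e$, where $U_e$ is $n_e$ times the minimum in (2). The square roots form a geometric series, and $K(1+\log_2(T/K))\lesssim\sqrt{KT}$. The shortfall is thus
$$O(\sqrt{KT\Lambda})+4\sum_{e=3}^JU_e .$$

**Any stream.** Choosing $m=e-2$ gives
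$$U_e\le2\sigma n_{e-1}u_{n_{e-1}}\le4\sigma\sum_{n_{e-2}<h\le n_{e-1}}u_h .\tag{9}$$
Hence $\sum_eU_e\le4\sigma\Psi$. This proves both bounds that involve $\Psi$.

**The filler stream.** We have $\alpha h\le f(h)$ for $h\le T$. The first inequality in (9) then gives $U_e\le2\Gamma_K$, so $\sum_eU_e\le2J\Gamma_K$.

**The gated stream.** Let $m$ be the largest $\ell\le e-2$ with $\omega_\ell=\beta$. It exists because $\omega_1=\beta$. For $m<\ell\le e-2$, we have $\omega_\ell=\sqrt{\beta2^{1-\ell}}$. By (5), each term inside the braces of (2), multiplied by $n_e$, is at most $\lambda\sqrt\Lambda$. Hence $\sum_eU_e\le J^2\lambda\sqrt\Lambda$.

Theorem 3 gives $\lambda\le\max\{1,8\Gamma_K\}$. Since $J\lesssim\Lambda$ and $J^2\lesssim\sqrt T$, the remaining bound follows. ∎

## C Lower Bound Analysis

### C.1 Proof of Theorem 5

Fix a feasible policy, and let $r$ be its worst-case regret.

We use one published result: for $2\le K\le T$, every $K$-armed bandit policy has worst-case pseudo-regret at least $\sqrt{KT}/20$ over i.i.d. Bernoulli instances (Auer et al., 2002; see Bubeck & Cesa-Bianchi, 2012, Section 3.3). When $D\equiv0$, our problem is such a bandit, because $g(0)=1$. Thus $r\ge\sqrt{KT}/20\ge1/10$.

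In any instance, put
$$Z=TG(\nu)-\sum_tV_{A_t}.$$
By Theorem 1(3), $Z\ge0$ on every feasible sequence, and $\mathbb EZ\le r+1\le11r$.

**Step 1: scales.** Fix $L$ and $h_0,\dots,h_{L-1}$. Define times $s_L=0$ and $s_j=\min\{T,h_j+\dots+h_{L-1}\}$, so that $s_j-s_{j+1}\le h_j$. Put
$$F=f(s_0),\qquad v_j=8^{-j}u_{h_j},\qquad X=k\Big[\frac F{2k}\prod_jv_j^{\,2^{-j}}\Big]^{\rho_L}.$$
Since $\sum_jj2^{-j}\le2$, the corresponding term of (6) is at most $128X$. It suffices to prove $r\gtrsim\theta X$. By the classical bound, we may assume $X\ge\sqrt{kT}$. In particular, $X\ge k$ and all $v_j>0$.

Define thresholds by
$$y_L=k,\qquad y_j=\frac X{v_j}\sqrt{\frac{y_{j+1}}k}.$$
Unrolling the recursion gives $y_0=F/2\le T$, and backward induction gives $y_j\ge k$. Also $y_j\ge\sqrt{Ty_{j+1}}$, so $y_j\le T$ implies $y_{j+1}\le y_j$. Hence $k\le y_j\le y_0$ for all $j$.

Choose finite delays $d_j>h_j-1$ with $g(d_j)\ge u_{h_j}/2$. Set
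$$p_j=\frac{\theta2^{-j}}8,\qquad\epsilon_j=\frac12\sqrt{\frac k{y_{j+1}}},\qquad\Delta_j=\frac{p_j\epsilon_jg(d_j)}2,\qquad\eta=\frac{\theta X}{128y_0}.$$
Then $\epsilon_j\le1/2$, and
$$\frac1{32}\ge\Delta_j\ge\frac{\theta\,4^jX}{64\,y_j}\ge2\eta.\tag{10}$$

**Step 2: the base instance.** The two expressions in (1) equal $(1-\bar c)s-T(b-\bar c)_+$ for $\bar c=1-\alpha$ and $\bar c=1-\beta$, respectively. Choose $\bar c$ from these two values so that
$$F=(1-\bar c)s_0-T(b-\bar c)_+ .\tag{11}$$
It is the cost of some action. Let $\mathcal I$ be a set of $k$ arms with price at least $\theta$.

For $i\in\mathcal I$, an outcome has *type $j$* with probability $p_j$. In that case $R=1$, and a fair coin sets $D=d_j$ or $D=\infty$. For these arms, put $p=\sum_jp_j\le\theta/4$ and $z=\frac12\sum_jp_jg(d_j)\le1/8$. Other arms have no typed outcomes, and for them put $p=z=0$. The remaining outcomes of every arm $i$ are:

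- $(R,D)=(1,0)$, with probability $\frac14-z$;
- $(R,D)=(1,\infty)$, with probability $\frac{c_i}4+\eta\min\{c_i,\bar c\}-p+z$;
- $(R,D)=(0,0)$, with all remaining probability.

This is a valid law, because $p\le c_i/4$ and $\Pr(R=1)\le\frac12+\eta<1$. Since $g(0)=1$ and $g(\infty)=0$, every action has value
$$V_a=\phi(C_a),\qquad\phi(C)=\tfrac14+\tfrac C4+\eta\min\{C,\bar c\}.$$
The function $\phi$ is increasing and concave. It is affine between the costs $0,\bar c,1$, all of which are available. Hence $G(\nu)=\phi(b)$. Write $\mathbb P_0$ for probabilities in this instance.

**Step 3: the policy must save early.** Using $\min\{C,\bar c\}=C-(C-\bar c)_+$, we get
$$Z=\Big(\tfrac14+\eta\Big)\Big(B-\sum_tC_{A_t}\Big)+\eta\Big[\sum_t(C_{A_t}-\bar c)_+-T(b-\bar c)_+\Big].$$
The first term is nonnegative. The sum in the second is at least
$$\sum_{t\le s_0}(C_{A_t}-\bar c)=(1-\bar c)s_0-S_{s_0}.$$
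So (11) gives $Z\ge\eta(F-S_{s_0})$.

If $\mathbb P_0(S_{s_0}<y_0)\ge1/2$, then $\mathbb E_0Z\ge\eta y_0/2=\theta X/256$, and we are done. Assume from now on that
$$\mathbb P_0(S_{s_0}\ge y_0)\ge1/2.\tag{12}$$

**Step 4: an interval with little information.** Since $S_{s_L}=0<y_L$, the event in (12) is covered by the events
$$E_j=\{S_{s_j}\ge y_j,\ S_{s_{j+1}}<y_{j+1}\},\qquad0\le j<L.$$
Fix $j$ with $\mathbb P_0(E_j)\ge2^{-j-2}$.

Let $N_i(s)$ count the delayed requests to arm $i$ through round $s$, and put $m=\lfloor2y_{j+1}/k\rfloor$. Each delayed request saves one unit. On $E_j$, at least half of the arms $i\in\mathcal I$ therefore satisfy $N_i(s_{j+1})\le m$. Fix $i\in\mathcal I$ with
$$\mathbb P_0\big(E_j\cap\{N_i(s_{j+1})\le m\}\big)\ge2^{-j-3}.$$
Split this event into case $(+)$, where $N_i(s_j)\le y_j/2$, and case $(-)$, where $N_i(s_j)>y_j/2$. Let $E$ be a part with $\mathbb P_0(E)\ge2^{-j-4}$.

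Define a second instance, with probabilities $\mathbb P_1$, by changing only the type-$j$ coin of arm $i$. It now selects $d_j$ with probability $(1\pm\epsilon_j)/2$, with the sign of the chosen case. This changes $q_i$ by $\pm\Delta_j$. All other action values are unchanged, as are the laws of all immediate observations.

**Step 5: the event $E$ is costly under $\mathbb P_1$.** In case $(-)$, another arm still supplies value $1/4$ at cost zero, so $G(\nu)$ is unchanged. Thus $Z$ exceeds its nonnegative value in the base instance by $\Delta_jN_i(T)$. On $E$, this is at least $\Delta_jy_j/2$.

In case $(+)$, consider the increasing affine function
$$\psi(C)=\tfrac14+\tfrac C4+\eta\bar c\,C+\Delta_j(1-C).$$
It agrees with the values of $(i,\texttt{Del})$ and of an action of cost one. Mixing these two actions gives $TG(\nu)\ge T\psi(b)\ge\sum_t\psi(C_{A_t})$. For $a\ne(i,\texttt{Del})$,
$$\psi(C_a)-V_a=\Delta_j\kappa_a-\eta\big(\min\{C_a,\bar c\}-\bar c\,C_a\big)\ge(\Delta_j-\eta)\kappa_a\ge\frac{\Delta_j\kappa_a}2 .$$
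So on $E$, we have $Z\ge\frac12\Delta_j\big(S_{s_j}-N_i(s_j)\big)\ge\Delta_jy_j/4$.

In both cases, (10) gives $Z\ge\theta4^jX/256$ on $E$.

**Step 6: change of measure.** Generate in advance the policy's random seed and an independent i.i.d. list of outcomes for each action. The lists for immediate actions contain only $R$. Let $\mathcal G$ contain all this information except the coins of type-$j$ entries beyond position $m$ in the list of $(i,\texttt{Del})$.

We claim that $E\in\mathcal G$. Take a realization in $E$, and change any of the excluded coins. In the original run, the affected entries are not submitted until after round $s_{j+1}$. For either value of its coin, such an entry has $\lceil D\rceil\ge h_j$, so it is invisible at every decision up to $s_j$. By induction on the round, the two runs take the same actions through $s_j$. These actions determine $E$, which proves the claim.

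On $\mathcal G$, the likelihood ratio $W=d\mathbb P_0/d\mathbb P_1$ is a product of $m$ independent factors. Since $\epsilon_j\le1/2$ and $m\epsilon_j^2\le1/2$,
$$\mathbb E_1W^2=\Big(1-p_j+\frac{p_j}{1-\epsilon_j^2}\Big)^m\le\exp\Big(\tfrac43m\epsilon_j^2\Big)\le e^{2/3}<2 .$$
Cauchy–Schwarz gives $\mathbb P_1(E)\ge\mathbb P_0(E)^2/2\ge4^{-j}2^{-9}$. Together with Step 5, this yields
$$11r\ge\mathbb E_1Z\ge2^{-17}\theta X .$$
Taking the supremum over $L$ and the $h_j$ proves the first assertion.

**Paced policies.** Fix $h\le T$. Repeat the construction with $k=\theta=L=1$, $h_0=h$ and $\bar c=0$, but set $F=\nu h$. Identity (11) was used only to reach (12). For a paced policy, (12) holds automatically because $S_h\ge\nu h$. The other steps are unchanged, so $r\gtrsim X=\nu hu_h/2$. Maximizing over $h$ completes the proof. ∎

### C.2 Proof of Corollary 1

For part 1, combine Theorem 4 with Theorem 5 at $(k,\theta)=(K,c_{\min})$ or at $(k,\theta)=(1,1)$, using $\Gamma_K\le\sqrt K\,\Gamma_1$ in the second case. Part 3 follows from the two paced bounds and $\Psi\le(1+\log T)\Phi$.

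For part 2, put
$$P=\max_{h\le T}f(h)u_h=\sup_{h\ge1}f(h)u_h,\qquad Q=\max\{\sqrt{KT},P\}.$$
Theorem 5 with $k=\theta=1$ gives $\mathcal R^*\gtrsim Q$. By Theorem 4, it remains to show $\Gamma_K\le2Q$.

Log-convexity gives $u_su_t\le u_1u_{s+t-1}\le u_{s+t-1}$. Fix a term of (6) with $k=K$, and put
$$\delta=2^{1-L},\qquad h=\sum_jh_j-L+1,\qquad F=f\Big(\sum_jh_j\Big).$$
Then $\prod_ju_{h_j}^{2^{-j}}\le(\prod_ju_{h_j})^\delta\le u_h^\delta$. We have $F\le T$, and because $f$ is $1$-Lipschitz, $Fu_h\le P+L-1\le LQ$. The term, raised to the power $2-\delta$, is therefore at most
$$K^{1-\delta}Fu_h^\delta=(KF)^{1-\delta}(Fu_h)^\delta\le L^\delta Q^{2-\delta}\le2Q^{2-\delta}.$$
So every term is at most $2Q$. ∎
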